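# Communication Lower Bounds for Preconditioned Least Squares Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares problem $\min\|b-Ax\|_2$ can be solved by a direct method, which gathers all of $A$ once, or by an iterative method, which exchanges about $\kappa(A)$ vectors for each right-hand side. Preconditioning seeks a compromise. We prove that, in the worst case and with cost measured in communicated bits, no compromise gains more than logarithmic factors. Consider $n\times n$ matrices with $O(\log n)$-bit entries, at most $\rho\le n$ nonzeros per row and condition number at most $\kappa$, where $\rho,\kappa\ge\log^6 n$. Let the rows be divided among at least $c_0\log n$ processors, for an absolute constant $c_0$. Then every randomized method whose setup lets it halve the residual for any right-hand side communicates either $\Omega(n\rho/\log^2 n)$ bits in the setup or $\Omega(n\min\{\kappa,\rho\}/\log^4 n)$ bits per right-hand side. Nothing is assumed about the form of the preconditioner or of the iteration. For polylogarithmically many processors, both bounds are attained up to logarithmic factors. We also show that solving dense problems of condition number at most $n$ with $P$ passes over $A$ and $S$ bits of storage requires $PS=\Omega(n^2/\log^5 n)$.

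*Key words:* least squares problems, preconditioning, communication complexity, storage, random unitary matrices

## 1. Introduction

This paper is concerned with the cost of solving the linear least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2 \tag{1.1}$$

for an $m\times n$ matrix $A$ of rank $n$. We write $\kappa(A)$ for the ratio of its extreme singular values.

There are two classical approaches [2]. A direct method factorizes $A$, after which every right-hand side is cheap, but it has to bring all of $A$ together. An iterative method such as CGLS handles only a few vectors at a time, but may need on the order of $\kappa(A)$ iterations.

Ito and Hayami [14] applied GMRES to (1.1) through a mapping matrix $B$. They obtained $B$ from an incomplete QR decomposition IMGS($l$), whose parameter $l$ leads from diagonal scaling to the complete decomposition. They looked for a value of $l$ that balances setup against iteration. For their ill-conditioned matrices, however, the iteration count hardly moved until $l$ was a sizeable fraction of $n$, and $l=0$ was the fastest choice. They left open whether a better selection of columns would help. This raises a general question: is there any preconditioner that is much cheaper to construct than a direct solver and always saves most of the iterations?

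We give a negative answer when cost is the amount of information moved. Let $\rho$ bound the number of nonzeros in a row and $\kappa$ the condition number, with $\rho\le n$ and both at least $\log^6 n$. Let the rows be divided among at least $c_0\log n$ processors. Suppose that a method communicates at most $C_0$ bits before seeing $b$, and can then halve the residual for any $b$ with at most $C_1$ further bits. Theorem 4.3 shows that

$$C_0\ \ge\ \frac{c\,n\rho}{\log^2 n}\qquad\text{or}\qquad C_1\ \ge\ \frac{c\,n\min\{\kappa,\rho\}}{\log^4 n}. \tag{1.2}$$

Up to logarithmic factors, the method must either move as many bits as the matrix contains, or move as many per right-hand side as the unpreconditioned iteration. The same proof bounds the product of passes and storage for a single processor (Corollary 4.4). It also limits every preconditioner built with few passes and little storage (Corollary 4.5).

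The proof is based on a conservation law. Let each processor hold one factor of a random unitary matrix. A solver finds vectors that the product nearly fixes, and each such vector raises the conditional mean density of eigenvalues near $1$. Averaged over all executions, this density cannot change. We show that the compensating loss of density is at most proportional to the number of bits communicated.

Section 2 describes the model and earlier work. Section 3 proves the lower bound for nearly fixed vectors, and Section 4 transfers it to (1.1). Norms are Euclidean or spectral unless marked otherwise, and $\log$ is the natural logarithm. All implied constants are absolute.

## 2. Previous methods and their cost

### 2.1. Measuring the cost

Put $w=\lceil15\log_2 n\rceil$, and call a number *short* if it is a multiple of $2^{-w}$ in $[-2,2]$. Let $\mathcal A(n,\rho,\kappa)$ be the set of nonsingular $n\times n$ matrices with short entries, at most $\rho$ nonzeros in each row and column, and $\kappa(A)\le\kappa$. Right-hand sides also have short entries. A lower bound for these square problems is a lower bound for (1.1).

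The stopping criterion is

$$\|H(b-Ax)\|\le\tfrac12\|Hb\|, \tag{2.1}$$

where $H=I$ or $H=A^{\mathrm T}$. Our results hold for either choice. The second is the criterion of [14], with a much larger tolerance.

A *method* has a setup stage, which does not see $b$, and a solve stage. It is *correct* on $A$ if, with probability at least $3/4$, the setup succeeds in the following sense: for every $b$, the solve stage with fresh random bits achieves (2.1) with probability at least $2/3$. The setup may be empty.

In the *communication model*, each of $p$ processors holds $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$ consecutive rows of $A$. The processors share random bits, and all are given $b$. They write bits on a common board, whose contents determine who writes next. Local computation and storage are free. Each component of $x$ is output by one processor. The costs $C_0$ and $C_1$ are the largest numbers of bits written in the two stages.

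In the *pass model*, a pass reads the rows of $A$, or its columns, one at a time in increasing or decreasing order. Between two reads the algorithm retains at most $S$ bits. Computation is unrestricted, $b$ and the random bits can be read freely, and the output is write-only.

### 2.2. Direct and iterative methods

Writing $A$ on the board costs $O(n\rho\log n)$ bits, after which any direct method can be run locally. This can be done in either stage.

Chebyshev iteration on the normal equation achieves (2.1) in $O(\kappa)$ steps, after $O(\log n)$ power iterations to estimate $\|A\|$. Its rounding errors grow polynomially. For $\kappa\le n$, a step therefore costs $O(pn\log n)$ bits, and no setup is needed. Thus both alternatives in (1.2) are attained up to logarithmic factors when $p$ is polylogarithmic.

### 2.3. Incomplete QR decomposition

IMGS($l$) orthogonalizes each column against the preceding $l$ columns of $Q$. It gives $A=QR$ with a banded triangular $R$, and the mapping matrix of [14] is

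$$B=R^{-1}Q^{\mathrm T}=R^{-1}R^{-\mathrm T}A^{\mathrm T}.$$

For square $A$, one pass over the columns computes $R$ while storing $O((l+1)n)$ numbers. Each GMRES step then needs one product with $A$ and one with $A^{\mathrm T}$.

The models also include inner iterations of SOR type [18], sketching, and methods that are not linear iterations. An example of the last kind is Kelner's solver [15], which uses $p$-adic lifting to avoid the effect of rounding errors.

### 2.4. Previous lower bounds

If $A$ is accessible only through products, the linear dependence on $\kappa$ is optimal [3], [7], [19]. These results do not cover a method that inspects entries, as an incomplete factorization does.

Quadratic communication bounds are known for exact questions such as singularity and consistency [5], [20], [23], and for restricted algebraic protocols [16]. They do not treat approximate solution under a polynomial bound on $\kappa$. Dagan, Kur and Shamir [6] proved a quadratic storage bound for approximate regression in one pass. For unrestricted interactive convex minimization, Tsitsiklis and Luo [22] gave a lower bound linear in $n$ and an upper bound nearly quadratic in $n$. Arjevani and Shamir [1] obtained the optimal dependence of the number of rounds on the condition number, under a structural assumption on the iterates. None of these results gives a superlinear bound for unrestricted interactive solvers of polynomially conditioned problems.

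Our proof borrows several ideas. The partition in Theorem 3.5 is a continuous analogue of the density-restoring partitions in lifting theorems [12]. The use of large representation dimensions to obtain mixing follows Gowers [13]; related mixing theorems appear in [9], [10]. Dominating an invariant operator by an average of tensor powers is the postselection technique of quantum information theory [4].

## 3. Nearly fixed vectors of random unitary matrices

Fix an absolute constant $\varepsilon>0$ so small that

$$\tau:=\frac\varepsilon2\log\frac1\varepsilon\ \ge\ 2000\,\varepsilon,\qquad\text{and put}\quad\beta:=10^{-4}\varepsilon^2 .$$

Note that $\tau<1$. We make no attempt to optimize constants.

### 3.1. Moments of one factor

We use the following facts from Schur–Weyl duality [11]. The space $(\mathbf C^N)^{\otimes T}$ is the orthogonal sum of spaces $V_\lambda\otimes M_\lambda$, indexed by the partitions $\lambda$ of $T$ with at most $N$ rows. A tensor power $X^{\otimes T}$ acts on the factors $V_\lambda$, which are inequivalent irreducible representations of the unitary group.

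The trace $\chi_\lambda(X)$ on $V_\lambda$ is the Schur polynomial in the eigenvalues of $X$. It is the sum of the monomials of all semistandard tableaux of shape $\lambda$. The dimension of $V_\lambda$ is

$$f_\lambda(N)=\prod_{(i,j)\in\lambda}\frac{N+j-i}{h_{ij}}, \tag{3.1}$$

where $h_{ij}$ is the hook length. Let $\Pi_\lambda$ be the projector onto $V_\lambda\otimes M_\lambda$. For a subspace $E\subset\mathbf C^N$, it vanishes on $E^{\otimes T}$ if $\lambda$ has more than $\dim E$ rows.

For a Haar distributed unitary matrix $V$ and a unit vector $\psi$, Schur's lemma gives

$$\mathbf E\,(VXV^*)^{\otimes T}=\sum_\lambda\frac{\chi_\lambda(X)}{f_\lambda(N)}\,\Pi_\lambda, \tag{3.2}$$

$$\mathbf E\,|\langle\psi,V^{\otimes T}\phi\rangle|^2\le\max_\lambda\frac{\|\Pi_\lambda\phi\|^2}{f_\lambda(N)}. \tag{3.3}$$

For (3.3), note that the average of $V^{\otimes T}\phi\phi^*(V^*)^{\otimes T}$ is block diagonal. Its block $\lambda$ is $I/f_\lambda(N)$ tensored with a positive semidefinite matrix of trace $\|\Pi_\lambda\phi\|^2$.

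Put $\ell=\lfloor N/1500\rfloor$ and $N'=\lfloor(1-\varepsilon)N\rfloor$. For an $\ell$-dimensional subspace $L$ with orthogonal projector $\Pi_L$, define

$$\Delta_L=\Pi_L+e^{-\tau/2}(I-\Pi_L).$$

**Lemma 3.1.** *Let $N$ be sufficiently large. If $\lambda$ has at most $N'$ rows and at most $\varepsilon N\ell/2$ boxes, then $\chi_\lambda(\Delta_L^2)\ge1$.*

*Proof.* Let $\xi$ be $\lambda$ with its first $\ell$ rows removed. Keep only the tableaux in which row $i$ is filled with $i$ for all $i\le\ell$. This gives

$$\chi_\lambda(\Delta_L^2)\ge e^{-\tau|\xi|}f_\xi(N-\ell).$$

The rows of $\xi$ have length at most $\varepsilon N/2$. A column has length $a\le N'-\ell$, so $N-\ell-a\ge\varepsilon N$. Number its boxes $u=1,\dots,a$ from the bottom. In formula (3.1) for $f_\xi(N-\ell)$, box $u$ contributes at least

$$\gamma(u)=\frac{\varepsilon N+u}{\varepsilon N/2+u}.$$

Since $\gamma$ is decreasing,

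$$\frac1a\sum_{u=1}^a\log\gamma(u)\ge\frac1N\sum_{u=1}^N\log\gamma(u)\ge\frac\varepsilon2\sum_{u=1}^N\frac1{\varepsilon N+u}\ge\frac\varepsilon2\log\frac{\varepsilon N+N+1}{\varepsilon N+1}.$$

The last expression is at least $\tau$ when $\varepsilon^2N\ge1$. Hence $f_\xi(N-\ell)\ge e^{\tau|\xi|}$. □

The next theorem allows a distribution to differ from Haar measure by order $N^2$ bits of information, provided that it rarely sends any given direction close to another.

**THEOREM 3.2.** *Let $N$ be sufficiently large, and let $U$ be a random $N\times N$ unitary matrix with density at most $e^{\beta N^2}$ with respect to Haar measure. Suppose that*

$$\Pr\{|\langle y,Ux\rangle|\ge1/4\}\le e^{-N/80}\quad\text{for all unit vectors }x,y. \tag{3.4}$$

*Then $\|\mathbf E\,U^{\otimes t}\|\le e^{-\varepsilon t}$ for $1\le t\le\beta N$.*

*Proof.* Write $M=\mathbf E\,U^{\otimes t}$.

*Step 1: compression.* Let $Q$ be a uniformly random orthogonal projector of rank $N'$. By (3.1) and (3.2),

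$$\mathbf E\,Q^{\otimes t}=\sum_\lambda\frac{f_\lambda(N')}{f_\lambda(N)}\Pi_\lambda\succeq\Big(1-\frac{N-N'}{N-t}\Big)^tI\succeq e^{-3\varepsilon t}I.$$

Thus $MM^*\preceq e^{3\varepsilon t}\,\mathbf E\,MQ^{\otimes t}M^*$, and some $Q$ satisfies $\|M\|^2\le e^{3\varepsilon t}\|MQ^{\otimes t}\|^2$. Repeating this on the left, we find fixed projectors $Q,Q'$ of rank $N'$ such that

$$\|M\|\le e^{3\varepsilon t}\|M_1\|,\qquad M_1:=Q'^{\otimes t}MQ^{\otimes t}. \tag{3.5}$$

*Step 2: a high moment.* Let $r=\lfloor\varepsilon N\ell/(2t)\rfloor$. Then $r\ge\varepsilon N^2/(6200t)$, so $\beta N^2/r\le\varepsilon t$.

Let $\phi$ lie in the range of $Q^{\otimes t}$, and let $\|\psi\|=1$. Every $\lambda$ with $\Pi_\lambda\phi^{\otimes r}\ne0$ satisfies the assumptions of Lemma 3.1. We apply in turn Jensen's inequality with the density bound, then (3.3), and then (3.2) with Lemma 3.1:

$$\begin{aligned}|\langle\psi,M\phi\rangle|^{2r}&\le e^{\beta N^2}\,\mathbf E\,|\langle\psi^{\otimes r},V^{\otimes rt}\phi^{\otimes r}\rangle|^2\\&\le e^{\beta N^2}\max_\lambda\frac{\|\Pi_\lambda\phi^{\otimes r}\|^2}{f_\lambda(N)}\\&\le e^{\beta N^2}\,\mathbf E\,\langle\phi^{\otimes r},(V\Delta_L^2V^*)^{\otimes rt}\phi^{\otimes r}\rangle\\&\le e^{\beta N^2}\max_L\|\Delta_L^{\otimes t}\phi\|^{2r}.\end{aligned}$$

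The same argument applies to $U^*$. Hence, for every matrix $X$,

$$\|M_1X\|\le e^{\varepsilon t/2}\max_L\|(\Delta_LQ)^{\otimes t}X\|,\qquad\|M_1^*X\|\le e^{\varepsilon t/2}\max_{L'}\|(\Delta_{L'}Q')^{\otimes t}X\|.$$

Apply the first inequality with $X=M_1^*M_1$, take adjoints, and apply the second. Since $\|M_1M_1^*M_1\|=\|M_1\|^3$, we obtain

$$\begin{aligned}\|M_1\|^3&\le e^{\varepsilon t}\max_{L,L'}\|(\Delta_{L'}Q')^{\otimes t}M_1(Q\Delta_L)^{\otimes t}\|\\&\le e^{\varepsilon t}\max_{L,L'}\mathbf E\,\|\Delta_{L'}Q'UQ\Delta_L\|^t.\end{aligned} \tag{3.6}$$

*Step 3: use of (3.4).* Fix $L,L'$ and put $Y=Q'UQ$. The unit spheres of $L$ and $L'$ have $1/4$-nets with at most $9^{2\ell}$ points each. If $\|\Pi_{L'}Y\Pi_L\|>1/2$, then $|\langle Q'y,UQx\rangle|>1/4$ for a pair of net points. By (3.4), this has probability at most $9^{4\ell}e^{-N/80}\le e^{-N/160}$.

Suppose instead that $\|\Pi_{L'}Y\Pi_L\|\le1/2$. Let $u,v$ be unit vectors at distances $a',a$ from $L',L$, respectively. Then

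$$|\langle u,Yv\rangle|\le\min\{1,\tfrac12+a+a'\},\qquad\|\Delta_L^{-1}v\|^2\ge1+\tau a^2,\qquad\|\Delta_{L'}^{-1}u\|^2\ge1+\tau a'^2.$$

Distinguishing whether $\max\{a,a'\}<1/8$ or not, we get

$$\|\Delta_{L'}Y\Delta_L\|=\max_{u,v}\frac{|\langle u,Yv\rangle|}{\|\Delta_{L'}^{-1}u\|\,\|\Delta_L^{-1}v\|}\le\max\Big\{\frac34,\Big(1+\frac\tau{64}\Big)^{-1/2}\Big\}\le e^{-\tau/130}.$$

For large $N$ and $t\le\beta N$, the expectation in (3.6) is therefore at most

$$e^{-\tau t/130}+e^{-N/160}\le e^{(\varepsilon-\tau/130)t}.$$

Together with (3.5), this gives $\|M\|^3\le e^{(11\varepsilon-\tau/130)t}\le e^{-3\varepsilon t}$. □

### 3.2. The mean density of eigenvalues

For the rest of this section, $d$ is sufficiently large and the integers $k,K,s$ satisfy

$$\frac4\varepsilon\log d\le k\le\sqrt d,\qquad\frac{16k^2}\beta\le K\le\frac{\beta kd}2,\qquad1\le s\le\frac{kd}K. \tag{3.7}$$

For $d\times d$ matrices $X_1,\dots,X_k$, let $Z=Z(X_1,\dots,X_k)$ be the block cyclic matrix that acts on $y=(y_0,\dots,y_{k-1})$ by $(Zy)_{i\bmod k}=X_iy_{i-1}$. Its trace satisfies

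$$\operatorname{tr}Z^{ku}=k\operatorname{tr}(X_k\cdots X_1)^u,\qquad\operatorname{tr}Z^t=0\quad\text{if }k\nmid t. \tag{3.8}$$

For unitary $U_i$, put $G=Z(U_1,\dots,U_k)$. We call a unit vector $y$ *nearly fixed* if $\|Gy-y\|\le1/(2K)$.

We measure the density of eigenvalues near $1$ with the Fejér kernel:

$$F(X)=I+\sum_{t=1}^{K-1}\Big(1-\frac tK\Big)\big(X^t+(X^*)^t\big),\qquad\Phi(X)=\frac1k\operatorname{tr}F(X).$$

The matrix $F(X)$ is positive semidefinite for unitary $X$. The same holds for every contraction, because its powers are compressions of the powers of one unitary operator [21]. For independent Haar factors, $\mathbf E\operatorname{tr}G^t=0$ when $t\ge1$, and so

$$\mathbf E\,\Phi(G)=d. \tag{3.9}$$

We next describe partial knowledge of the factors. A *state of rank $j$* consists of $j$-dimensional subspaces $L_0,\dots,L_k$ of $\mathbf C^d$ and unitary maps $T_i:L_{i-1}\to L_i$. We extend $T_i$ by zero on $L_{i-1}^\perp$. Let $\nu_i$ be the invariant probability measure on the unitary matrices that agree with $T_i$ on $L_{i-1}$. A *law* on the state is a product probability measure $\mu=\mu_1\times\dots\times\mu_k$ with finite relative entropy

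$$D(\mu)=\sum_{i=1}^k\int\log\frac{d\mu_i}{d\nu_i}\,d\mu_i .$$

The state determines $G$ on $\mathcal L=L_0\oplus\dots\oplus L_{k-1}$. Its *gain* $g$ is $sK/(2k)$ if $\mathcal L$ contains $s$ orthonormal nearly fixed vectors, and is zero otherwise. By (3.7), $g\le d/2$.

A *cap* for factor $i$ is a set $\{U:|\langle y,Ux\rangle|\ge1/4\}$, with unit vectors $x\perp L_{i-1}$ and $y\perp L_i$. Its $\nu_i$-measure is $(15/16)^{d-j-1}$.

**Lemma 3.3.** *Let $\mu$ be a law on a state of rank $j$, and let $x\perp L_{i-1}$ be a unit vector. Define $v=(v_0,\dots,v_k)$ by $v_{i-1}=x$ and $v_h=U_hv_{h-1}$ for $1\le h\le k$. Conditioning on $v$ gives, almost surely, a law $\mu'$ on the state of rank $j+1$ with subspaces $L_h+\mathbf Cv_h$. The gain does not decrease, and $\mathbf E\,D(\mu')\le D(\mu)$. If $\mu_i$ is concentrated on a cap defined by this $x$, then*

$$\mathbf E\,D(\mu')\le D(\mu)-\frac{d-j-1}{16}.$$

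*Proof.* Reveal $v_i,\dots,v_k$ and then $v_{i-2},\dots,v_0$. Each step evaluates a new factor, or its inverse, at a vector already known. Hence conditioning $\nu=\prod\nu_h$ on $v$ gives the product of the invariant measures of the new state. The density of $\mu'$ with respect to it is proportional to $\prod d\mu_h/d\nu_h$, so $\mu'$ is a product measure. The gain does not decrease because $\mathcal L$ grows.

By the chain rule, $D(\mu)-\mathbf E\,D(\mu')$ is the relative entropy between the distributions of $v$ under $\mu$ and $\nu$. This is nonnegative. In the case of a cap, an event determined by $v$ has probability $1$ under $\mu$ and $(15/16)^{d-j-1}$ under $\nu$. The relative entropy is then at least $(d-j-1)\log(16/15)\ge(d-j-1)/16$. □

**Lemma 3.4.** *Let $\mu$ be a law on a state of rank $j\le d/10$ and gain $g$. Suppose that each $\mu_i$ has density at most $e^{\beta d^2/2}$ and gives every cap probability at most $e^{-d/80}$. Then*

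$$\mathbf E_\mu\Phi(G)\ge d-j+g-1.$$

*Proof.* Write $U_i=T_i+U_i'$, where $U_i'$ maps $L_{i-1}^\perp$ unitarily onto $L_i^\perp$ and vanishes on $L_{i-1}$. Then $U_k\cdots U_1=T+W$, where $T=T_k\cdots T_1$ and $W=U_k'\cdots U_1'$. Theorem 3.2 applies to each $U_i'$ with $N=d-j$. By independence,

$$\|\mathbf E\,W^{\otimes t}\|\le e^{-\varepsilon kt}\le d^{-4t}\qquad(1\le t\le K/k).$$

Expand $\operatorname{tr}(T+W)^u$ for $u\le K/k$. A term with $t\ge1$ factors $W$ has the form $\operatorname{tr}(X_1W\cdots X_tW)$, with deterministic contractions $X_h$. It equals the trace of $(X_1\otimes\dots\otimes X_t)W^{\otimes t}$ multiplied by a cyclic permutation of the tensor factors. Its expectation therefore has modulus at most $d^td^{-4t}$. Hence

$$|\mathbf E\operatorname{tr}(T+W)^u-\operatorname{tr}T^u|\le(1+d^{-3})^u-1\le2d^{-2}.$$

Since $Z(T_1,\dots,T_k)=G\Pi_{\mathcal L}$, equation (3.8) gives $\mathbf E\,\Phi(G)\ge\Phi(G\Pi_{\mathcal L})-1$.

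Let $G_0$ be the compression of $G$ to $\mathcal L$, which has dimension $kj$. Then

$$\Phi(G\Pi_{\mathcal L})=d-j+\Phi(G_0),\qquad F(G_0)\succeq0.$$

If $y\in\mathcal L$ is nearly fixed, then $\|G_0^ty-y\|\le t/(2K)\le1/2$ for $t<K$. Thus $\langle y,F(G_0)y\rangle\ge K/2$. Summing over orthonormal nearly fixed vectors gives $\Phi(G_0)\ge g$. □

We now remove the assumptions on the law, at a price proportional to its entropy.

**THEOREM 3.5.** *Every law $\mu$ on a state of rank $j$ and gain $g$ satisfies*

$$\Psi(\mu):=\mathbf E_\mu\Phi(G)+\frac j\beta+\frac{100}{\beta d}D(\mu)\ \ge\ d+g-3. \tag{3.10}$$

*Proof.* We use downward induction on $j$. All terms of $\Psi$ are nonnegative, so (3.10) holds when $j\ge d/10$. Let $j<d/10$.

For each $i$, partition the space of $U_i$ as follows. First remove the *heavy* part, where the density of $\mu_i$ exceeds $e^{\beta d^2/4}$. Then, as long as some cap meets the remainder in a set of $\mu_i$-measure greater than $e^{-d/40}$, remove that intersection. This produces at most $e^{d/40}$ pieces, whose union is the *aligned* part. What is left is the *regular* part.

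These parts divide the product space into at most $3^k$ product sets. Whenever such a set has an aligned factor, subdivide it according to the pieces of its first aligned factor, and call the resulting cells aligned. The other product sets are cells as they stand.

Let $\pi_R$ be the probability of a cell $R$, and let $\mu_R$ be the conditional law. Let $\alpha$ be the total probability of the aligned cells. Then

$$\sum_R\pi_RD(\mu_R)-D(\mu)=\sum_R\pi_R\log\frac1{\pi_R}\le k\log3+\frac{\alpha d}{40}.$$

Since $k\le\sqrt d$ and $d$ is large,

$$\Psi(\mu)\ge\sum_R\pi_R\Psi(\mu_R)-\frac{5\alpha}{2\beta}-1. \tag{3.11}$$

There are three kinds of cells.

(a) *Aligned cells.* Lemma 3.3 raises the rank by one and lowers the mean entropy by at least $d/20$. By the induction hypothesis,

$$\Psi(\mu_R)\ge d+g-3-\frac1\beta+\frac5\beta\ge d+g-1+\frac5{2\beta}.$$

(b) *Other cells with a heavy factor.* Here $D(\mu_R)\ge\beta d^2/4$, so $\Psi(\mu_R)\ge25d\ge d+g-1$.

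(c) *The single cell in which all factors are regular.* If $\pi_R\ge e^{-d/80}$, then each regular part has at least this probability. Lemma 3.4 then applies to $\mu_R$ and gives $\Psi(\mu_R)\ge d+g-1$. Otherwise we use $\Psi(\mu_R)\ge0$.

Substituting in (3.11) gives $\Psi(\mu)\ge(1-e^{-d/80})(d+g-1)-1\ge d+g-3$. □

### 3.3. The cost of finding nearly fixed vectors

**THEOREM 3.6.** *Assume (3.7). Let $U_i^a$, for $1\le i\le k$ and $1\le a\le q$, be independent Haar unitary matrices of order $d$, and let player $i$ hold $U_i^1,\dots,U_i^q$. Suppose that a randomized protocol writes at most $C$ bits, and that the board and the shared random bits determine $s$ orthonormal vectors for each $a$. If, for each $a$, these vectors are all nearly fixed by $G^a=Z(U_1^a,\dots,U_k^a)$ with probability at least $1/2$, then*

$$C\ge\frac{\beta\,q\,d\,sK}{800\,k}.$$

*Proof.* Condition on all random bits and on the final board. The inputs that produce a given board form a product set over the players. Hence the conditional distribution $\mu^a$ of $(U_1^a,\dots,U_k^a)$ is a law on the state of rank zero.

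Given the random bits, a board of probability $\pi$ gives the whole input a conditional distribution of relative entropy $\log(1/\pi)$. The mean of this quantity is at most $C$. Relative entropy with respect to a product measure is superadditive, so

$$\sum_a\mathbf E\,D(\mu^a)\le C.$$

Fix $a$. For each block $y_i$ of each output vector in turn, apply Lemma 3.3 to its normalized component orthogonal to the current $L_i$, unless that component is zero. After at most $ks$ steps, $\mathcal L$ contains all the output vectors. The mean entropy has not increased, and the mean gain is at least $sK/(4k)$.

Apply (3.10) to the resulting law and average over everything on which we conditioned. By (3.9),

$$d+\frac{ks}\beta+\frac{100}{\beta d}\,\mathbf E\,D(\mu^a)\ge d+\frac{sK}{4k}-3.$$

By (3.7), $ks/\beta+3\le2ks/\beta\le sK/(8k)$. Hence $\mathbf E\,D(\mu^a)\ge\beta dsK/(800k)$. Summing over $a$ completes the proof. □

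## 4. Lower bounds for least squares problems

### 4.1. The test matrices

Let $n$ be sufficiently large, $\kappa\ge\log^6n$ and $\log^6n\le\rho\le n$. Define

$$k=\Big\lceil\frac4\varepsilon\log n\Big\rceil,\qquad d=\Big\lfloor\frac\rho{8k}\Big\rfloor,\qquad q=\Big\lfloor\frac n{8kd}\Big\rfloor,$$

$$\eta=\max\Big\{\frac3\kappa,\frac2{\beta\rho}\Big\},\qquad K=\Big\lfloor\frac1{10\eta}\Big\rfloor,\qquad s=\Big\lfloor\frac{kd\eta}{2\pi}\Big\rfloor.$$

For large $n$, these parameters satisfy (3.7), and

$$kd\ge\frac\rho9,\qquad qd\ge\frac n{16k},\qquad\frac{kd\eta}\pi\ge40,\qquad sK\ge\frac{kd}{104},\qquad\frac3n\le\eta\le\frac1k. \tag{4.1}$$

Let $k\le p\le n$. Merge consecutive processors into $k$ *players*, each holding at least $n/(4k)\ge2qd$ rows. Choose $2qd$ consecutive indices among the rows of player $i$. By separating real and imaginary parts, identify them with block $i\bmod k$ of each of $q$ copies of $(\mathbf C^d)^k$.

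Given unitary matrices $U_i^a$, let the real matrix $A_0$ act as $(1+\eta)I-G^a$ on copy $a$, and as the identity on the unused coordinates. Round its entries to short numbers to obtain the *test matrix* $A$.

The singular values of $A_0$ lie in $[\eta,2+\eta]$, and $\|A-A_0\|\le n^{-14}$. Therefore

$$\kappa(A)\le\frac3\eta\le\min\{\kappa,n\},\qquad\|A^{-1}\|\le n,\qquad\|A^{-1}-A_0^{-1}\|\le n^{-12}. \tag{4.2}$$

Each row and column has at most $2d+1$ nonzeros, so $A\in\mathcal A(n,\rho,\kappa)$. Each row and each column depends on the matrices of at most one player. The rows that depend on a given player are consecutive, and so are the columns.

### 4.2. From a solver to nearly fixed vectors

Suppose that the $k$ players have a method, with costs $C_0$ and $C_1$, that is correct on all test matrices. Call a vector *public* if it is determined by the board and the shared random bits. We first increase the accuracy by iterative refinement.

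**Algorithm 4.1.** Refined solve for a public vector $b$

Set $x=0$ and $r=b$. Repeat the following *trial* until $r=0$ or $\lceil40\log n\rceil$ trials have been accepted.

1. Round $r/\|r\|$ to a vector $\hat r$ with short entries.
2. Run the solve stage for $\hat r$. Clip the output components to $[-n^3,n^3]$, round them to multiples of $2^{-w}$, and write the resulting vector $z$ on the board.
3. Write $Az$, $H\hat r$ and $HAz$ on the board exactly.
4. If $\|H(\hat r-Az)\|\le0.6\|H\hat r\|$, accept, and replace $(x,r)$ by $(x+\|r\|z,\ r-\|r\|Az)$.

**Lemma 4.1.** *A trial costs $C_1+O(n\log n)$ bits. After a successful setup, each trial is accepted with conditional probability at least $2/3$. On termination, $x$ is public and*

$$\|x-A_0^{-1}b\|\le n^{-11}\|b\|.$$

*Proof.* Each number written in steps 2 and 3 has $O(\log n)$ bits and is known to one player. This gives the cost.

If the solve stage achieves (2.1), its output has norm at most $n^3$ by (4.2), so clipping has no effect. Rounding changes $HAz$ by at most $n^{-14}\|H\|$, whereas $\|H\hat r\|\ge\|H\|/(2n)$. The trial is then accepted.

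The same estimate for the rounding in step 1 shows that an accepted trial multiplies $\|Hr\|$ by at most $0.7$. Since $r=b-Ax$ throughout, on termination

$$\|b-Ax\|\le n\cdot0.7^{40\log n}\|b\|\le n^{-13}\|b\|.$$

The error bound follows from (4.2). □

**THEOREM 4.2.** *There is an absolute constant $c>0$ such that every method for the $k$ players that is correct on all test matrices satisfies (1.2).*

*Proof.* Take the $U_i^a$ independent and Haar distributed. We construct a protocol for Theorem 3.6 by inverse subspace iteration.

The players run the setup once. With their shared randomness they draw a $qkd\times s$ matrix $Y$ of independent standard complex Gaussian entries. They regard its columns as vectors in $\mathbf R^n$, with zeros in the unused coordinates. Put $M=\eta A_0^{-1}$ and $J=\lceil4\log_2n\rceil$. They apply Algorithm 4.1 to each column $J$ times in succession, multiplying each result by $\eta$. This yields a public approximation $\hat Y$ to $M^JY$.

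For each copy $a$, the output is an orthonormal basis of the complex column space of the block $\hat Y^a$. If this block has rank less than $s$, or if more than $15sJ\lceil40\log n\rceil$ trials are needed, the output is an arbitrary orthonormal set of size $s$. In the latter case the protocol stops at that limit. Its cost is

$$C\le C_0+O\big(s\log^2n\,(C_1+n\log n)\big). \tag{4.3}$$

Fix $a$, and consider the following events.

(i) *The setup succeeds and the trial limit is not exceeded.* By Lemma 4.1 and Markov's inequality, this fails with probability at most $1/4+1/10$.

(ii) *The matrix $G^a$ has at least $s$ eigenvalues within $\eta$ of $1$.* Its eigenvalues are the $k$th roots of those of the Haar matrix $U_k^a\cdots U_1^a$. The number of eigenvalues of the latter with argument in $[-k\eta,k\eta]$ has mean $kd\eta/\pi$. Its variance is at most its mean, because the eigenvalues form a determinantal process with a projection kernel [17]. By (4.1) and Chebyshev's inequality, (ii) fails with probability at most $1/10$.

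(iii) *We have $\|Y\|_F\le n$ and $\sigma_{\min}(V^*Y^a)\ge1/n$, where $V$ consists of orthonormal eigenvectors for $s$ of the eigenvalues in (ii).* The matrix $V^*Y^a$ is an $s\times s$ standard complex Gaussian matrix, for which $\Pr\{\sigma_{\min}\le x\}\le sx^2$ [8]. Also $\mathbf E\|Y\|_F^2\le ns=o(n^2)$. Given (ii), this event fails with probability $o(1)$.

All three events hold with probability at least $1/2$. Assume that they do. Since $\|M\|\le1$, Lemma 4.1 gives

$$\|\hat Y-M^JY\|_F\le\big((1+n^{-11})^J-1\big)\|Y\|_F\le n^{-9}.$$

On an eigenvector of $G^a$ with eigenvalue $\omega$, the matrix $M$ acts by $\eta/(1+\eta-\omega)$. This has modulus at least $1/2$ if $|\omega-1|\le\eta$, and at most $1/4$ if $|\omega-1|>4\eta$.

Let $u\in\mathbf C^s$ be a unit vector, and put $y=M^JY^au$. By (iii), $\|y\|\ge2^{-J}/n\ge n^{-5}/2$. The component of $y$ on the eigenvalues with $|\omega-1|>4\eta$ has norm at most $4^{-J}n\le n^{-2}\|y\|$. Hence

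$$\|G^ay-y\|\le(4\eta+2n^{-2})\|y\|.$$

The vector $\hat y=\hat Y^au$ satisfies $\|\hat y-y\|\le2n^{-4}\|y\|$. It is therefore nonzero, and

$$\|G^a\hat y-\hat y\|\le5\eta\|\hat y\|\le\frac{\|\hat y\|}{2K}.$$

Thus $\hat Y^a$ has rank $s$, and all the output vectors for copy $a$ are nearly fixed.

Theorem 3.6 and (4.1) now give $C\ge10^{-5}\beta qd^2$. One of the two terms on the right of (4.3) is at least half of this. If it is the first, then $C_0=\Omega(n\rho/\log^2n)$ by (4.1). If it is the second, then $s\le kd\eta$ gives

$$C_1+n\log n=\Omega\Big(\frac{qd}{k\eta\log^2n}\Big)=\Omega\Big(\frac{n\min\{\kappa,\rho\}}{\log^4n}\Big).$$

Since $\min\{\kappa,\rho\}\ge\log^6n$, the term $n\log n$ can be absorbed for large $n$. □

### 4.3. Main results

In the following statements, $c$ and $c_0$ are positive absolute constants, $n$ is sufficiently large, $\kappa\ge\log^6n$, and $\log^6n\le\rho\le n$.

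**THEOREM 4.3.** *Let $c_0\log n\le p\le n$. Every method for $p$ processors that is correct on $\mathcal A(n,\rho,\kappa)$ satisfies*

$$C_0\ge\frac{c\,n\rho}{\log^2n}\qquad\text{or}\qquad C_1\ge\frac{c\,n\min\{\kappa,\rho\}}{\log^4n}.$$

*Proof.* Take $c_0=5/\varepsilon$, so that $p\ge k$. Each player simulates its group of processors, and Theorem 4.2 applies. □

In particular, solving one dense system of condition number at most $n$ requires $\Omega(n^2/\log^4n)$ bits in the worst case. The objective $\|b-Ax\|^2$ is a sum of convex quadratics, one per processor. With $c_0\log n$ processors, nearly quadratic communication is therefore necessary in distributed convex minimization, even for quadratics with polynomial condition number.

**Corollary 4.4.** *Suppose that an algorithm with $P$ passes and $S$ bits of storage achieves (2.1) with probability at least $2/3$, for every $A\in\mathcal A(n,\rho,\kappa)$ and every $b$. Then*

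$$PS\ge\frac{c\,n\min\{\kappa,\rho\}}{\log^5n}.$$

*Proof.* On a test matrix, the players simulate a pass in turn. Each writes the contents of the storage on the board after processing its rows or columns. This gives a method with $C_0=0$ and $C_1=O(kPS)$, and Theorem 4.2 applies. □

For $\rho=\kappa=n$, an algorithm that stores polylogarithmically many vectors of $O(\log n)$-bit numbers thus needs $n$ passes, up to logarithmic factors. Chebyshev iteration matches this number.

The last result concerns the balance sought in [14]. It places no limit on the storage of the iteration, so it includes GMRES without restarts.

**Corollary 4.5.** *Let a preconditioner be the final contents of the storage of an algorithm with $P$ passes and $S$ bits, where*

$$PS\le\frac{c\,n\rho}{\log^3n}.$$

*Suppose that the solve stage uses the preconditioner arbitrarily, and otherwise accesses $A$ only through products $Av$ and $A^{\mathrm T}v$. Let the entries of each $v$ be multiples of $2^{-w'}$ in $[-1,1]$, where $w'\ge w$. If the method is correct on $\mathcal A(n,\rho,\kappa)$, then in the worst case it uses at least*

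$$\frac{c\min\{\kappa,\rho\}}{w'\log^4n}$$

*products for one right-hand side.*

*Proof.* Simulating the passes and writing the preconditioner on the board costs $C_0=O(kPS)$ bits. If $c$ is small enough, this excludes the first alternative of Theorem 4.2. All players can then simulate the solve stage. Each component of a product is known to one player and has $O(w')$ bits, so a product costs $O(nw')$ bits. The second alternative gives the claim. □

For example, take IMGS($l$) with $O(\log n)$-bit numbers, applied through $R$ as in Section 2.3. If $l+1$ is below a small multiple of $\rho/\log^4n$, its worst-case iteration count is $\Omega(\min\{\kappa,\rho\}/\log^5n)$. The same holds for every rule for selecting columns or dropping entries that stays within the budget of Corollary 4.5.

## 5. Conclusions

We proved a lower bound on the communication in the setup and solve stages of an arbitrary least squares method. It holds for at least $c_0\log n$ processors and for $\rho,\kappa\ge\log^6n$. For polylogarithmically many processors, it shows that either a direct method or an unpreconditioned iteration is optimal in the worst case, up to logarithmic factors. For dense problems with $\kappa=n$, the product of passes and storage must be nearly quadratic.

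The results are asymptotic, and the constants are far too weak for numerical use. They count information rather than arithmetic, so they do not restrict a method that can hold all of $A$. They also leave room for effective preconditioning of structured problems.

The proof needs logarithmically many independent factors to overcome the factor $d^t$ in Lemma 3.4. It does not decide whether (1.2) holds for two processors.
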